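# Which Curves Are Robust Markowitz Frontiers with an Intractable Claim?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor holds a nonconstant square integrable claim whose distribution is known and whose dependence on a frictionless market is not. Let $v(m)$ be the least worst-case variance she can achieve with expected excess gain $m\geqslant0$. This paper asks which functions $v$ occur. A continuous positive function is the efficient frontier of some claim in some complete market if and only if $\sqrt v$ is convex and strictly increasing, $v'$ is concave, and $(v(m)-v(0))/m^2\to\infty$ as $m\downarrow0$. The frontiers of single-period markets with finitely many assets are characterized as well. Two risky assets and a two-valued claim produce all of them, and some have nonconcave $v'$. Hence the robust frontier, unlike the classical one, can reveal that a market is incomplete. In a fixed Black–Scholes market, the second derivatives of the frontiers that end in a half-line are characterized by an integrability condition and a differential inequality of isoperimetric type. In that market the efficient frontier does not determine the centered law of the claim, and the efficient portfolios require either one risky fund or infinitely many.

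**Key words.** mean-variance frontier, intractable claim, background risk, quantile formulation, incomplete market, mutual fund theorem, inverse problem

**AMS subject classifications.** 91G10, 49N45, 60E15

## 1. Introduction

The efficient frontier is the main output of the portfolio theory of Markowitz [11], and in frictionless markets its shape is well understood. The minimal variance is a quadratic function of the target mean (Merton [12]), and in the presence of a riskless asset one risky fund serves every investor. The variance remains quadratic if the investor also holds a claim whose joint law with the market is known. Complete and incomplete markets produce the same curves.

Hou and Xu [7] introduced *intractable claims*, for which only the marginal law is known. They minimized the variance under the worst dependence between the claim and a complete market, and found the optimal payoff in closed form. The model has since been developed for expected utility by Li, Xu, and Zhou [10], for $\alpha$-robust preferences by Chen and Xu [3], and for insurance design by Fan and Xu [5]. The last paper also solves a converse problem, for the probability weightings induced by exponential utility. Robust frontiers under uncertain moments of the traded assets are studied by Kim and Boyd [9] and Ismail and Pham [8].

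To our knowledge, the best description of the frontier with an intractable claim is still that of [7, section 6]. It gives a sufficient condition for the frontier to be linear at extreme targets, and remarks without proof that linearity fails at moderate targets. In this paper we ask which curves can appear, and what the curve says about the market and the claim. We consider the efficient branch only, and the claim is always nonconstant and square integrable.

- Theorem 5.1 characterizes the frontiers of complete markets with a square integrable pricing kernel. The main condition is of third order: the marginal variance $v'$ is concave.
- Theorem 5.2 characterizes the frontiers of single-period markets with finitely many assets. The average excess variance $(v(m)-v(0))/m$ must be concave, but $v'$ need not be. Four points of a frontier can therefore disprove completeness.
- Section 6 fixes a Black–Scholes market. The linearity condition of [7] turns out to be necessary. For frontiers that end in a half-line, Theorem 6.2 determines exactly which functions $v''$ occur. Corollary 6.3 gives two essentially different claims with the same frontier.

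The starting point is that, in a complete market, the efficient payoffs evolve with the investor's risk tolerance like a system of sticky particles run backwards in time. The facts we use about this evolution (Lemma 3.1) are known from the work of Brenier and Grenier [2] and Natile and Savaré [13]. They let us encode the frontier in a single measure. The main work lies in the converse direction, where a claim, and in section 5 also an arbitrage-free market, must be built from a given curve.

Section 2 sets up the problem, and section 3 introduces the measure. Section 4 gives a method for prescribing it. Section 5 contains the two main theorems, section 6 treats the Black–Scholes market, and section 7 concludes. The longer proofs are in the appendices.

**Notation.** The probability space $(\Omega,\mathcal F,\mathbf P)$ is atomless. The inner product and norm of any $L^2$ space are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The quantile of $X$ is $Q_X$. "Increasing" and "decreasing" are meant in the weak sense, and $v''$ denotes the right derivative of $v'$.

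Let $\mathcal K$ be the closed convex cone of increasing functions in $L^2(0,1)$ with mean zero, and let $\Pi$ be the metric projection onto it. Chebyshev's identity $2\langle f_1,f_2\rangle=\iint(f_1(t)-f_1(t'))(f_2(t)-f_2(t'))\,dt\,dt'$ shows that

$$\langle f_1,f_2\rangle>0\quad\text{for all } f_1,f_2\in\mathcal K\setminus\{0\}.\tag{1}$$

## 2. Problem formulation

### 2.1. Market model

A *market* consists of a closed subspace $\mathcal M\subset L^2(\mathcal F)$ containing the constants, and a strictly positive pricing kernel $\rho\in L^2(\mathcal F)$. With initial wealth $x_0$, the investor can attain those $X\in\mathcal M$ with $\mathbf E[\rho X]=x_0$. After dividing $\rho$ and $x_0$ by $\mathbf E[\rho]$, we assume $\mathbf E[\rho]=1$.

The market is *complete* if $\mathcal M=L^2(\mathcal F_T)$ for a $\sigma$-field $\mathcal F_T\subset\mathcal F$ and $\rho$ is $\mathcal F_T$-measurable. This is the static form of the continuous-time model of [7]. A *Black–Scholes market* is a complete market with lognormal $\rho$. The market has *finitely many assets* if $\dim\mathcal M<\infty$, as in the single-period model of [7, Remark 3.1].

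Let $\mathcal M_0$ be the set of mean-zero elements of $\mathcal M$, and let $Z\in\mathcal M_0$ be the orthogonal projection of $1-\rho$ onto $\mathcal M$. We assume $Z\neq0$. The attainable payoffs are exactly

$$x_0+\langle Z,X\rangle+X,\qquad X\in\mathcal M_0 .$$

Thus $\langle Z,X\rangle$ is the expected excess gain, and $\Sigma:=\|Z\|$ is the maximal Sharpe ratio.

### 2.2. Investment problem

A *claim* is a nonconstant square integrable random variable $\theta$, of which only the law is used. Let $q\in\mathcal K$ be the quantile of $\theta-\mathbf E[\theta]$.

**Definition 2.1.** *The frontier of a claim $\theta$ in a given market is the function*

$$v(m):=\inf\Big\{\sup_{Y\sim\theta}\mathbf{Var}(X+Y):\ X\in\mathcal M_0,\ \langle Z,X\rangle=m\Big\},\qquad m\geqslant0.\tag{2}$$

The target mean of [7] is $\varpi=x_0+\mathbf E[\theta]+m$. By the Hardy–Littlewood inequality [7, Lemma 3.3], the supremum is attained by any $Y\sim\theta$ comonotonic with $X$, and

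$$\sup_{Y\sim\theta}\mathbf{Var}(X+Y)=\|Q_X+q\|^2=\mathbf{Var}(\theta)+\|X\|^2+2\sigma(X).\tag{3}$$

Here $\sigma(X):=\sup_{Y\sim\theta}\mathbf{Cov}(X,Y)=\langle Q_X,q\rangle$ is nonnegative and sublinear. In particular, $v(0)=\mathbf{Var}(\theta)$.

We call a continuous function $v:[0,\infty)\to(0,\infty)$ *regular* if $\sqrt v$ is convex and strictly increasing.

**Proposition 2.2.** *Every frontier is regular, satisfies $v(m)/m^2\to\Sigma^{-2}$ as $m\to\infty$, and has the following two properties:*

$$\frac{v(m)-v(0)}m\ \text{ is concave on }(0,\infty),\qquad v(m)-\frac{m^2}{\Sigma^2}\ \text{ is convex.}\tag{4}$$

*Proof.* The map $X\mapsto\sup_{Y\sim\theta}\|X+Y-\mathbf E[\theta]\|$ is convex, so $\sqrt v$ is convex. By (3) and homogeneity,

$$\frac{v(m)-v(0)}m=\inf\{m\|X\|^2+2\sigma(X):X\in\mathcal M_0,\ \langle Z,X\rangle=1\}.$$

The right side is concave, increasing, and at least $m/\Sigma^2$. Hence $v$ is strictly increasing and continuous, also at $0$. Next,

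$$v(m)-v(0)-m^2/\Sigma^2=\inf\{\|X\|^2+2\sigma(mZ/\Sigma^2+X):X\in\mathcal M_0,\ X\perp Z\}.$$

This is convex in $m$ and lies between $0$ and $2m\sigma(Z)/\Sigma^2$. ∎

For any regular function, $\lim_{m\to\infty}v(m)/m^2$ exists and is positive. It is finite if $v'$ or $(v(m)-v(0))/m$ is concave. When no market is given, we define $\Sigma^{-2}$ to be this limit. The slope of $\sqrt v$ is then at most $1/\Sigma$, that is,

$$\Sigma^2v'(m)^2\leqslant4v(m).\tag{5}$$

## 3. Quantile formulation and the threshold measure

In this section and the next, the market is complete. Then $Z=1-\rho$, and we write $z:=Q_Z\in\mathcal K$. For a risk tolerance $s\geqslant0$, set

$$\overline Q_s:=\Pi(sz-q),\qquad m_s:=\langle z,\overline Q_s\rangle .$$

Put $\Phi_f(t):=\int_t^1f$. For $f\in L^2(0,1)$ with mean zero, $\Phi_{\Pi f}$ is the concave envelope of $\Phi_f$; see [13, Theorem 3.1] or [7, Theorem 4.1]. Let $\delta_s$ be the concave envelope of $\varphi_s:=s\Phi_z-\Phi_q$, and let $O_s$ be the open set $\{\delta_s>\varphi_s\}$.

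Let $P_s$ be the orthogonal projection that averages a function over each component of $O_s$ and leaves it unchanged elsewhere. Since $\delta_s$ is affine on each component, $\overline Q_s=P_s(sz-q)$. In particular,

$$\langle\overline Q_s,q\rangle=sm_s-\|\overline Q_s\|^2.\tag{6}$$

The function $\overline Q_s/s=\Pi(z-q/s)$ describes sticky particles at time $1/s$ with initial positions $z$ and velocities $-q$. The next lemma is a form of [13, Theorems 2.3 and 2.6]. We include a short proof, which also covers atoms of $\rho$.

**Lemma 3.1.** (i) *The sets $O_s$ decrease with $s$, so the ranges of $P_s$ increase.*

(ii) $\overline Q_s=\int_0^sP_uz\,du$.

(iii) *The function $sz-\overline Q_s$ is increasing.*

*Proof.* (i) For $u>s$, the function $\delta_s+(u-s)\Phi_z$ is a concave majorant of $\varphi_u$. Hence $\delta_u-\varphi_u\leqslant\delta_s-\varphi_s$.

(ii) The curve $s\mapsto\overline Q_s$ is Lipschitz in $L^2$, and $\overline Q_0=0$ by (1). Suppose it has derivative $w$ at $s$, and let $\mathcal H$ be the range of $P_s$. By (i), $\overline Q_u\in\mathcal H$ for $u\leqslant s$, so $w\in\mathcal H$. Also $uz-q-\overline Q_u\perp\mathcal H$ for $u\geqslant s$, so $z-w\perp\mathcal H$. Thus $w=P_sz$.

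(iii) The function $s\Phi_z-\delta_s=\Phi_q-(\delta_s-\varphi_s)$ is concave on each component of $O_s$. It lies below the concave function $\Phi_q$ and equals it outside $O_s$. So at every point of $(0,1)$ it is locally touched from above by an affine function. A continuous function with this property is concave. ∎

By (iii), $\overline Q_s=\psi_s(z)$ for an increasing $s$-Lipschitz function $\psi_s$. Put $X_s:=\psi_s(Z)\in\mathcal M_0$. For any $X\in\mathcal M_0$,

$$\|Q_X+q\|^2-2s\langle Z,X\rangle\geqslant\|Q_X+q\|^2-2s\langle z,Q_X\rangle=\|Q_X-(sz-q)\|^2+\text{const}.$$

Equality holds for $X_s$, whose quantile minimizes the right side. Hence $X_s$ solves (2) for $m=m_s$, uniquely by the strict convexity of (3). This is the solution found in [7, Theorem 5.3].

**Theorem 3.2.** *For each claim in a complete market, there is a unique measure $\nu$ on $(0,\infty)$ such that, for all $s,s'\geqslant0$,*

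$$m_s=\int(s-u)^+\,\nu(du),\qquad v(m_s)=v(0)+\int(s^2-u^2)^+\,\nu(du),\tag{7}$$

$$\langle X_s,X_{s'}\rangle=\int(s-u)^+(s'-u)^+\,\nu(du).\tag{8}$$

*Its total mass is $\Sigma^2$.*

*Proof.* Define $\nu$ on $[0,\infty)$ by $\nu([0,s]):=\lim_{u\downarrow s}\|P_uz\|^2$. We have $\langle z,P_uz\rangle=\|P_uz\|^2$ and $\langle P_uz,P_{u'}z\rangle=\|P_{u\wedge u'}z\|^2$. Lemma 3.1(ii) and Fubini's theorem then give (8) and the first formula in (7), which determines $\nu$. By (3) and (6), $v(m_s)=v(0)+2sm_s-\|X_s\|^2$, and this gives the second formula. The total mass is

$$\lim_{s\to\infty}m_s/s=\lim_{s\to\infty}\langle z,\Pi(z-q/s)\rangle=\Sigma^2 .$$

It remains to exclude an atom at $0$. As $u\downarrow0$, the nested projections $P_uz$ converge to some $z_0$. Then $\overline Q_s/s\to z_0$ as $s\downarrow0$, so $z_0\in\mathcal K$. By (6), $\langle\overline Q_s/s,q\rangle\leqslant m_s\to0$. Now (1) forces $z_0=0$. ∎

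We call $\nu$ the *threshold measure*. The number $\nu((0,s])$ is the part of the squared Sharpe ratio that an investor with risk tolerance $s$ exploits at the margin. Let $s_0:=\min\operatorname{supp}\nu$, with the support taken in $[0,\infty)$. By (7), $s\mapsto m_s$ is a convex increasing bijection from $[s_0,\infty)$ onto $[0,\infty)$, and

$$v'(m_s)=2s,\qquad v''(m_s)=\frac2{\nu((0,s])},\qquad s>s_0.\tag{9}$$

**Corollary 3.3.** *The dimension of $\operatorname{span}\{X_s:s\geqslant0\}$, which is the number of risky funds needed to form all efficient payoffs, equals the number of points of $\operatorname{supp}\nu$ (finite or infinite).*

*Proof.* By (8), this span is isometric to the span of the functions $(s-\cdot)^+$ in $L^2(\nu)$. The latter contains all continuous piecewise linear functions with compact support, so it is dense. ∎

## 4. Water-filling method

To prescribe $\nu$, we use coordinates in which $\Pi$ can be computed pointwise. For $g\in L^2(0,\infty)$ and $t\in(0,1)$, define

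$$\mathsf Sg(t):=\int_0^xg(y)\,dy-(1+x)g(x),\qquad x=\frac t{1-t}.\tag{10}$$

The function $\chi_y:=\mathsf S\mathbf 1_{(0,y)}$ equals $-1$ for $t<y/(1+y)$ and equals $y$ otherwise. It has mean zero, and $\langle\chi_y,\chi_{y'}\rangle=y\wedge y'$. Hence $\mathsf S$ is a linear isometry. It is the Hilbert space form of Doob's transformation between Brownian motion and the Brownian bridge [4].

Let $\mathcal D$ be the cone of nonnegative decreasing functions in $L^2(0,\infty)$. The closed convex cones generated by the $\mathbf 1_{(0,y)}$ and by the $\chi_y$ are $\mathcal D$ and $\mathcal K$, respectively, so $\mathsf S\mathcal D=\mathcal K$. For $g\in\mathcal D$, (10) gives

$$\mathsf Sg\leqslant\int_0^\infty g,\qquad d(\mathsf Sg)=-(1+x)\,dg.\tag{11}$$

**Lemma 4.1.** *Let $z=\mathsf Sg$ and $q=\mathsf Sh$ with $g,h\in\mathcal D$. Suppose $\tau:=h/g$ is increasing on $\{g>0\}$. Then $\overline Q_s=\mathsf S[(sg-h)^+]$, and $\nu$ is the image of $g(x)^2dx$ under $\tau$.*

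*Proof.* The function $(sg-h)^+$ is the projection of $sg-h$ onto the cone of all nonnegative functions. It equals $(s-\tau)^+g$ on the initial interval $\{g>0\}$ and vanishes elsewhere, so it belongs to $\mathcal D$. It is therefore also the projection onto $\mathcal D$. Consequently $m_s=\int(s-\tau)^+g^2\,dx$, and this identifies $\nu$. ∎

## 5. Attainable frontiers

### 5.1. Complete markets

**Theorem 5.1.** *A function $v$ is the frontier of some claim in some complete market if and only if*

(a) *$v$ is regular;*

(b) *$v$ is differentiable on $(0,\infty)$ and $v'$ is concave;*

(c) *$(v(m)-v(0))/m^2\to\infty$ as $m\downarrow0$.*

*The claim can always be chosen to take only two values.*

*Proof. Necessity.* Proposition 2.2 gives (a). By (9), $v'/2$ is the inverse of a convex increasing function, which gives (b). If $s_0>0$, then $v'(0+)>0$. If $s_0=0$, then $m_s/s\leqslant\nu((0,s])\to0$ as $s\downarrow0$. In both cases $v'(m)/m\to\infty$ as $m\downarrow0$, and (c) follows by integration.

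*Sufficiency.* By (a) and (b), $v'$ is positive, increasing and concave, and $v'(m)/m\to2/\Sigma^2$ at infinity. In particular, it is strictly increasing. Define $m_s$ by $v'(m_s)=2s$ when $2s>v'(0+)$, and put $m_s=0$ otherwise. This function of $s$ is convex with asymptotic slope $\Sigma^2$. Its slope at $0$ vanishes by (c), because $v'(m)/m\geqslant(v(m)-v(0))/m^2$.

Hence the first formula in (7) holds for a measure $\nu$ on $(0,\infty)$ of mass $\Sigma^2$. The second follows by integrating $dv(m_s)=2s\,dm_s$. For large $s$, (5) reads $s^2\Sigma^2\leqslant v(m_s)$, that is, $\int(s\wedge u)^2\,\nu(du)\leqslant v(0)$. Therefore

$$M:=\int u^2\,\nu(du)\leqslant v(0).$$

Choose $\ell>\int u\,\nu(du)$. Let $\tau:(0,M/\ell^2)\to(0,\infty)$ be the increasing function that maps Lebesgue measure to $\ell^{-2}u^2\nu(du)$. Set

$$g:=\frac\ell\tau\,\mathbf 1_{(0,M/\ell^2)},\qquad h:=\ell\,\mathbf 1_{(0,v(0)/\ell^2)} .$$

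The image of $g^2dx$ under $\tau$ is $\nu$, and $g,h\in\mathcal D$. Since $M\leqslant v(0)$, we have $h/g=\tau$ on $\{g>0\}$. Moreover, by (11),

$$\mathsf Sg\leqslant\int_0^\infty g=\frac1\ell\int u\,\nu(du)<1 .$$

Thus, for $U$ uniform on $(0,1)$, the kernel $\rho:=1-\mathsf Sg(U)$ is strictly positive and square integrable, with mean one. It defines a complete market with $\mathcal F_T=\sigma(U)$. Let $\theta$ have quantile $\mathsf Sh$. It takes the values $-\ell$ and $v(0)/\ell$ and has variance $v(0)$. By Lemma 4.1 its threshold measure is $\nu$, so by (7) its frontier is $v$. ∎

*Remark 5.1.* The Brownian markets of [7] have a bounded price of risk, so they form a subclass of our complete markets. Their frontiers satisfy (a)–(c), and every function satisfying (a)–(c) is a pointwise limit of their frontiers.

To see this, take $U$ to be a function of the terminal value $W(T)$ of a Brownian motion. Approximate $\rho$ in $L^2$ by $e^{\phi_n(W(T))}$, with mean one and with $\phi_n$ bounded and Lipschitz. The corresponding price of risk is $-\partial_w\log\mathbf E[e^{\phi_n(w+W(T-t))}]$ at $w=W(t)$, which is bounded by the Lipschitz constant of $\phi_n$. Since $m_s$ is continuous in $z$, the frontiers converge by (9).

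### 5.2. Markets with finitely many assets

**Theorem 5.2.** *A function $v$ is the frontier of some claim in some market with finitely many assets if and only if it is regular, satisfies* (4)*, and*

$$v(m)=v(0)+\alpha m+O(m^2)\quad\text{as }m\downarrow0,\quad\text{for some }\alpha>0.\tag{12}$$

*Two risky assets with bounded payoffs and a two-valued claim always suffice.*

The proof is in Appendix B.

*Example 5.3.* Let $v\in C^1$ satisfy $v(0)=45$, $v'(0)=2$, and

$$v''=10,\ 2,\ 4,\ 2\quad\text{on}\quad(0,1),\ (1,2),\ (2,3),\ (3,\infty),\quad\text{respectively}.$$

Here $\Sigma=1$ and $v-m^2$ is convex. On the four intervals, the derivative of $(v(m)-v(0))/m$ equals $5$, $1+4/m^2$, $2$, and $1+9/m^2$, so it is decreasing. The function $4v-v'^2$ decreases and vanishes for $m\geqslant3$. Thus $v'^2\leqslant4v\leqslant2vv''$, and $\sqrt v$ is convex. By Theorem 5.2, $v$ is the frontier of a market with two risky assets. Since $v''$ jumps upward at $2$, it is not the frontier of any complete market.

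*Remark 5.4.* By Theorem 5.1, a complete market satisfies

$$v(m+3d)-3v(m+2d)+3v(m+d)-v(m)\leqslant0,\qquad m\geqslant0,\ d>0,$$

whatever the claim. A single violation proves incompleteness without knowledge of $\rho$ or $\theta$. In Example 5.3 one occurs at $m=5/4$, $d=1/2$.

## 6. The Black–Scholes market

Once the market is fixed, further restrictions appear. The first holds whenever $z$ is continuous and strictly increasing, and so in every Black–Scholes market.

**Proposition 6.1.** *Let the market be complete, with $z$ continuous and strictly increasing. Put*

$$s^*:=\inf\{s\geqslant0:sz-q\text{ is increasing}\},\qquad m^*:=s^*\Sigma^2-\langle q,z\rangle,$$

*with $\inf\emptyset=\infty$. Then $v''$ is strictly decreasing on $(0,m^*)$, and $\sqrt v$ is affine on $[m^*,\infty)$. The efficient payoffs require one risky fund if $q$ is a multiple of $z$, and infinitely many otherwise.*

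*Proof.* As $z$ is strictly increasing, $P_uz=z$ holds exactly when $O_u=\emptyset$, that is, when $uz-q$ is increasing. Hence $s^*=\sup\operatorname{supp}\nu$. For $s\geqslant s^*$ we have $\overline Q_s=sz-q$, so $m_s=s\Sigma^2-\langle q,z\rangle$ and $v(m_s)=s^2\Sigma^2$. This is the half-line.

We claim that $\operatorname{supp}\nu$ is an interval. Otherwise there are $s_1<s_2$ with $\nu((s_1,s_2))=0$ and $0<\nu((0,s_1])<\Sigma^2$. For $u\in(s_1,s_2)$, the function $P_uz$ does not depend on $u$, so it equals $(\overline Q_{s_2}-\overline Q_{s_1})/(s_2-s_1)$. This is continuous by Lemma 3.1(iii). However, $0<\|P_uz\|<\Sigma$, so $O_u$ has a component with an endpoint in $(0,1)$. The function $P_uz$ jumps at that endpoint, a contradiction.

The statement about $v''$ now follows from (9). The support is a single point exactly when $s^*<\infty$ and $\overline Q_{s^*}=0$, that is, when $q=s^*z$. Corollary 3.3 completes the proof. ∎

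The inequality $m\geqslant m^*$ is the sufficient condition of [7, Theorem 6.1] for the efficient branch, written without derivatives. Under our assumption on $z$ it is thus also necessary. Below $m^*$, the function $v$ is not even quadratic on any interval.

Suppose now that the frontier ends in a half-line, so that $m^*<\infty$. By (9), $v''=2/(\Sigma^2\eta)$, where $\eta:(0,\infty)\to(0,1]$ is increasing, right-continuous, and equal to $1$ for large $m$. We call any function $\eta$ with these properties a *profile*.

**Theorem 6.2.** *Fix a Black–Scholes market and a profile $\eta$. There is a claim whose frontier satisfies $v''=2/(\Sigma^2\eta)$ if and only if $\int_0^1dm/\eta(m)<\infty$ and, for some $c>0$,*

$$\eta'\geqslant c\,(1-\eta)\sqrt{\log(e/\eta)}\quad\text{a.e. on }(0,\infty).\tag{13}$$

In particular, the set of attainable profiles is the same in all Black–Scholes markets. The square root of the logarithm comes from the Gaussian tails of $\log\rho$, as in the Gaussian isoperimetric inequality.

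**Corollary 6.3.** *In every Black–Scholes market there are two claims with the same frontier and different centered laws. They can be chosen so that, for a range of targets, the efficient payoff is constant on a set $\{\rho>a\}$ for one claim and on no such set for the other.*

Both proofs are in Appendix B. In financial terms, two investors can face the same risk-return trade-off although only one of them puts a floor under her payoff in the worst market states.

## 7. Concluding remarks

An intractable claim turns the quadratic Markowitz frontier into an infinite-dimensional family of curves. We have described this family exactly for complete markets and for markets with finitely many assets. The concavity of $v'$ holds in the first class and can fail in the second.

Three questions remain open. In a fixed Black–Scholes market, Theorem 6.2 determines the frontiers only up to an affine function of $m$, and only those that end in a half-line. For incomplete markets with infinitely many assets, Proposition 2.2 gives necessary conditions only. Finally, we have not determined which efficient and inefficient branches can occur together, or whether the two branches determine the claim.

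## Appendix A. An isoperimetric lemma

Let $\rho$ be lognormal with mean $1$, variance $\Sigma^2$, and density $f$. For $I=(a,b)\subset(0,\infty)$, put

$$\bar\rho_I:=\mathbf E[\rho\mid\rho\in I],\qquad V(I):=\int_I(y-\bar\rho_I)^2f(y)\,dy,$$

$$B(I):=f(a)(\bar\rho_I-a)^3+f(b)(b-\bar\rho_I)^3 .$$

Here and below, terms with $a=0$ or $b=\infty$ are omitted. Let $\gamma(r):=r\sqrt{\log(e/r)}$ and $\Gamma(r):=(1-r)\gamma(r)$ on $[0,1]$, with $\gamma(0)=0$. The function $\gamma$ increases to $1$, and $\gamma(r)/r$ decreases.

**Lemma A.1.** *There are constants $c,C>0$, depending only on $\Sigma$, such that*

(i) *$\sum_IB(I)\geqslant c\,\Gamma\big(1-\Sigma^{-2}\sum_IV(I)\big)$ for every family of disjoint open intervals;*

(ii) *$B((0,b))\leqslant C\,\Gamma\big(1-\Sigma^{-2}V((0,b))\big)$ for all $b>0$;*

(iii) *$B((a,\infty))\leqslant C$ for all $a>0$.*

*Proof.* Constants may change from line to line, and $\asymp$ means equality up to such constants. Fix $K\geqslant4$ so large that every interval $I\supset[1/K,K]$ has $\mathbf P(\rho\in I)\geqslant1/2$ and $\bar\rho_I\in[1/2,2]$. Call these intervals *large*. Put $n(y):=2+|\log y|$ and $\ell(y):=y/n(y)$.

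*Step 1: the density.* We show that

$$c\,\mathbf 1_{\{w\leqslant1\}}\leqslant\frac{f(y\pm\ell(y)w)}{f(y)}\leqslant\frac C{(1+w)^4},\qquad w\geqslant0,\tag{14}$$

with the plus sign for $y\geqslant1/K$ and the minus sign for $y\leqslant K$. We may assume that the argument of $f$ is positive. Write it as $ye^r$, where $r=\log(1\pm w/n)$ and $n=n(y)$. For constants $y_0$ and $\kappa>0$, the ratio in (14) is

$$\exp\big(-[2r(\log y-y_0)+r^2]/(2\kappa^2)\big).$$

If $w\leqslant1$, then $|r|\leqslant2/n$, which gives the lower bound. For either sign, $r(\log y-y_0)\geqslant|r|(n-C)$. Using the term $r^2$ to absorb multiples of $|r|$, we bound the ratio by $Ce^{-(4+n/\kappa^2)|r|}$. Finally, $e^{|r|}\geqslant1+w/n$, and Bernoulli's inequality gives $(1+w/n)^{4+n/\kappa^2}\geqslant(1+w/(4\kappa^2))^4$.

*Step 2: intervals that are not large.* Let $a\geqslant1/K$ and $d:=\min(b-a,\ell(a))$. By (14),

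$$\int_I(y-a)^jf(y)\,dy\asymp f(a)d^{j+1},\qquad j=0,1,2.$$

Hence $\bar\rho_I-a\asymp d$ and $V(I)\leqslant Cf(a)d^3$. Also $V(I)\geqslant cf(a)d^3$, because $f\geqslant cf(a)$ on $(a,a+d)$. The same argument applies at the right endpoint when $b\leqslant K$. Thus

$$V(I)\asymp f(a)(\bar\rho_I-a)^3\ \text{ if }a\geqslant1/K,\qquad V(I)\asymp f(b)(b-\bar\rho_I)^3\ \text{ if }b\leqslant K.\tag{15}$$

*Step 3: large intervals.* For a large $I$, put

$$\beta_-:=\Sigma^{-2}\mathbf E[(\rho-1)^2;\rho<a],\qquad\beta_+:=\Sigma^{-2}\mathbf E[(\rho-1)^2;\rho>b].$$

By (14), $\beta_-\asymp af(a)/n(a)$ and $\beta_+\asymp b^3f(b)/n(b)$. It follows that $\log(e/\beta_-)\asymp n(a)^2$ and $\log(e/\beta_+)\asymp n(b)^2$. Together with $\bar\rho_I\in[1/2,2]$, this gives

$$\gamma(\beta_-)\asymp af(a),\qquad\gamma(\beta_+)\asymp b^3f(b),\qquad B(I)\asymp f(a)+b^3f(b).\tag{16}$$

We also have

$$\Sigma^2-V(I)=\Sigma^2(\beta_-+\beta_+)+\frac{\mathbf E[\rho-1;\rho\notin I]^2}{\mathbf P(\rho\in I)}.$$

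The Cauchy–Schwarz inequality then yields

$$\beta_-+\beta_+\leqslant1-\Sigma^{-2}V(I)\leqslant2(\beta_-+\beta_+).\tag{17}$$

*Step 4: conclusion.* Let $r$ be the argument of $\Gamma$ in (i). If no interval of the family is large, (15) gives $\sum B(I)\geqslant c(1-r)\geqslant c\,\Gamma(r)$. If some $I$ is large, then $r\leqslant4\max(\beta_-,\beta_+)$ by (17). So $\Gamma(r)\leqslant4\max(\gamma(\beta_-),\gamma(\beta_+))\leqslant CB(I)$ by (16).

For (ii), note that $r(b):=1-\Sigma^{-2}V((0,b))$ decreases strictly from $1$ to $0$. If $b\leqslant K$, then $\gamma(r(b))\geqslant\gamma(r(K))>0$, and (15) applies. If $b>K$, then $1-r(b)\geqslant1-r(K)>0$, and $B((0,b))\leqslant C\gamma(\beta_+)\leqslant C\gamma(r(b))$ by (16) and (17).

Part (iii) follows from (15) if $a\geqslant1/K$, and from (16) otherwise. ∎

## Appendix B. Proofs

### Proof of Theorem 5.2

*Necessity.* Only (12) remains to be shown. By (1), $\sigma>0$ on $\mathcal M_0\setminus\{0\}$. In finite dimensions, $\sigma$ therefore attains a positive minimum $\alpha/2$ on $\{\langle Z,X\rangle=1\}$, say at $X^*$. The first formula in the proof of Proposition 2.2 gives

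$$\alpha\leqslant\frac{v(m)-v(0)}m\leqslant\alpha+m\|X^*\|^2 .$$

*Sufficiency.* We first read off from $v$ the worst-case covariances that two assets should have with the claim. We then construct such assets.

*Step 1: a planar curve.* Write $v_0:=v(0)$ and $v(\Sigma n)=v_0+n^2+2D(n)$. By (4), $D$ is convex and $D(n)/n$ is concave. These two properties allow only kinks of opposite signs, so $D\in C^1$. Define

$$a(n):=D'(n),\qquad b(n):=\sqrt{2(nD'(n)-D(n))},\qquad k(n):=b(n)/n .$$

The functions $a$ and $b$ are continuous and increasing, with $b(0)=0$ and, by (12), $a(0)>0$. Since $k^2=2(D/n)'$, the function $k$ is decreasing, and by (12) it is bounded by some $\bar k$. From $b\,db=n\,da$ we get $da=k\,db$ on $(0,\infty)$.

Put $\mathbf c(n):=(a(n),b(n))$. Inequality (5) says that $(n+a(n))^2\leqslant v_0+n^2+2D(n)$, that is, $|\mathbf c(n)|^2\leqslant v_0$. Hence $\mathbf c(n)$ has a limit $\mathbf c=(\bar a,\bar b)$ as $n\to\infty$, with $|\mathbf c|^2\leqslant v_0$. Set $\mathbf c^\perp:=(\bar b,-\bar a)$ and $\mathbf x_n:=(n,-b(n))=n(1,-k(n))$.

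*Step 2: a random vector that traces the curve.* Let $p\in(0,1/2]$ be small, as specified below. Let $\Lambda$ be the $\mathbb R_+^2$-valued measure on $[0,\infty)$ with

$$\Lambda([0,n])=(1-p)\mathbf c(n)+p\,\mathbf c .$$

Then $\mu:=\mathbf c\cdot\Lambda/|\mathbf c|^2$ is a probability measure with an atom at $0$, and $\Lambda\ll\mu$. Let $J\sim\mu$ and $G_0:=(d\Lambda/d\mu)(J)$. Since $\mathbf c\cdot G_0=|\mathbf c|^2$ and $\mathbf E[G_0]=\mathbf c$, we have $G_0=\mathbf c+R\,\mathbf c^\perp$ with $\mathbf E[R]=0$. On $\{J>0\}$,

$$G_0=\frac{|\mathbf c|^2}{\bar ak(J)+\bar b}\,(k(J),1).\tag{18}$$

We claim that, for small $p$,

$$\mathbf E[R^2]<1-p.\tag{19}$$

If $\bar b=0$, then $J=0$ and $R=0$. Otherwise we argue as for the Bhatia–Davis inequality [1]. Both coordinates of $G_0$ are nonnegative, so $R$ is bounded, and the expectation of their product is $\bar a\bar b(1-\mathbf E[R^2])$. By (18), the event $\{J>0\}$ contributes $(1-p)c_0$ to this expectation, where $c_0$ does not depend on $p$. Moreover $c_0>0$, because $k>0$ holds $db$-a.e. This proves (19).

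We also require $p\bar k\bar b<a(0)$. Then, on $\{J=0\}$, the numbers $(1,-y)\cdot G_0$ with $0\leqslant y\leqslant\bar k$ are bounded below by a positive constant.

*Step 3: the covariance.* Put $\mathbf u_1:=(1,0)$, $\mathbf u_2:=(0,-1)$, $\mathbf u_3:=\mathbf c^\perp$, and

$$\lambda_1=\lambda_2:=(1-p)(v_0-|\mathbf c|^2)\geqslant0,\qquad\lambda_3:=1-p-\mathbf E[R^2]>0 .$$

For $\delta>0$, let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be independent of each other and of $J$, with mean zero. Let $\varepsilon_i$ take the values $-\delta$ and $\lambda_i/(\delta\mu(\{0\}))$, so that its variance is $\lambda_i/\mu(\{0\})$. Define

$$G:=G_0+\mathbf 1_{\{J=0\}}\sum_{i=1}^3\varepsilon_i\mathbf u_i .$$

The numbers $(1,-y)\cdot\mathbf u_i$ are nonnegative and bounded for $0\leqslant y\leqslant\bar k$. So for small $\delta$ we still have $\mathbf x_n\cdot G\geqslant0$ on $\{J=0\}$. By (18) and the monotonicity of $k$, for every $n>0$,

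$$\mathbf x_n\cdot G\geqslant0\ \text{ on }\{J\leqslant n\},\qquad\mathbf x_n\cdot G\leqslant0\ \text{ on }\{J>n\}.\tag{20}$$

Also $\mathbf E[G;J\leqslant n]=\Lambda([0,n])$. The identity $\mathbf c\mathbf c^T+\mathbf c^\perp(\mathbf c^\perp)^T=|\mathbf c|^2\mathrm{Id}$ gives

$$\mathbf{Cov}(G)=(1-p)(v_0\mathrm{Id}-\mathbf c\mathbf c^T).$$

Let $A$ be an event of probability $p$, independent of $(J,\varepsilon_1,\varepsilon_2,\varepsilon_3)$. With $\varsigma:=\sqrt{p(1-p)v_0}$, set

$$\xi:=\frac{p\,\mathbf c-\mathbf 1_AG}{\varsigma},\qquad\theta:=-\frac{v_0}\varsigma\mathbf 1_A,\qquad\mathcal M:=\operatorname{span}\{1,\xi_1,\xi_2\}.$$

Then $\xi$ is bounded, $\mathbf E[\xi]=0$, $\mathbf{Cov}(\xi)=\mathrm{Id}$, and $\mathbf{Var}(\theta)=v_0$.

*Step 4: the pricing kernel.* We use the one-period fundamental theorem of asset pricing [6, Theorem 1.7] in the following form. If $0$ is interior to the convex hull of the support of a bounded random vector, then that vector has mean zero under an equivalent probability with bounded density.

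We apply it to $\xi+(\Sigma,0)$. We must show that $p\,\mathbf c+\varsigma(\Sigma,0)$ is interior to the convex hull $H$ of the support of $\mathbf 1_AG$. This point equals $\lambda(\mathbf c+r\mathbf c^\perp)$, where

$$\lambda=p+\varsigma\Sigma\bar a/|\mathbf c|^2,\qquad0\leqslant r\leqslant\bar b/\bar a .$$

Our last requirement on $p$ is $\lambda<1$. We choose $\delta$ after $p$.

The set $H$ contains $0$ and the essential range of $\mathbf E[G\mid J,\varepsilon_3]=\mathbf c+R'\mathbf c^\perp$, where $R':=R+\mathbf 1_{\{J=0\}}\varepsilon_3$. For small $\delta$, $R'$ exceeds $\bar b/\bar a$ with positive probability. Having mean zero, it is also negative with positive probability. So $H$ contains a triangle with the required point in its interior.

We obtain a bounded $\rho>0$ with $\mathbf E[\rho]=1$ and $\mathbf E[\rho\xi]=-(\Sigma,0)$. In this market $Z=\Sigma\xi_1$.

*Step 5: the frontier.* Fix $n>0$. Enlarge $A\cap\{J\leqslant n\}$ by a subset of $A^c$ to an event $A_n$ of probability $p$. Then $Y_n:=-(v_0/\varsigma)\mathbf 1_{A_n}\sim\theta$, and by (20) $Y_n$ is comonotonic with $\mathbf x_n\cdot\xi$. Furthermore,

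$$\mathbf{Cov}(\xi,Y_n)=\frac{p\Lambda([0,n])-p^2\mathbf c}{p(1-p)}=\mathbf c(n).$$

The elements of $\mathcal M_0$ with excess gain $\Sigma n$ are $X=(n,-y)\cdot\xi$, $y\in\mathbb R$. For each of them,

$$\sup_{Y\sim\theta}\mathbf{Var}(X+Y)\geqslant\mathbf{Var}(X+Y_n)=v_0+n^2+y^2+2\big(na(n)-yb(n)\big)=v(\Sigma n)+(y-b(n))^2 .$$

For $y=b(n)$ the inequality is an equality, by comonotonicity. Hence the frontier is $v$. ∎

### Proof of Theorem 6.2

We use the notation of Appendix A.

*Necessity.* The integral is finite because $\int_0^1v''\leqslant v'(1)$. Let $F(s):=\Sigma^{-2}\nu((0,s])$. By (7) and (9), $\eta(m_s)=F(s)$ and $dm_s=\Sigma^2F(s)\,ds$ for $s>s_0$, and $\nu$ has bounded support. The change of variable $s\mapsto m_s$ is locally bi-Lipschitz on $(s_0,\infty)$. So (13) follows once we prove

$$sF'(s)\geqslant c\,\Gamma(F(s))\tag{21}$$

at every $s>0$ where $F$ is differentiable.

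Regard functions of $t$ as functions of $y=1-z(t)$, which has density $f$. The components of $O_s$ become disjoint intervals $I$. The function $P_sz$ equals $1-\bar\rho_I$ on each $I$ and $1-y$ elsewhere, so it is monotone. As $F$ is continuous at $s$,

$$\sum_IV(I)=\|z-P_sz\|^2=\Sigma^2(1-F(s)).$$

For $\epsilon>0$, let $w:=(\overline Q_{s+\epsilon}-\overline Q_s)/\epsilon$. By Lemma 3.1(ii),

$$\|w-P_sz\|^2\leqslant\Sigma^2\big(F(s+\epsilon)-F(s)\big).$$

Both $\overline Q_{s+\epsilon}$ and $\overline Q_s$ are decreasing and $(s+\epsilon)$-Lipschitz in $y$. Hence $w$ is Lipschitz in $y$ with constant $L:=(s+\epsilon)/\epsilon$.

Suppose $P_sz$ has a jump of size $\Delta$ at $y$, and let $0<d<\Delta/(2L)$. The values of $w-P_sz$ at $y-d$ and $y+d$ differ by at least $\Delta-2Ld$, so their squares add up to at least $(\Delta-2Ld)^2/2$. The integral of this bound over $d$ is $\Delta^3/(12L)$. Apply this to finitely many jumps, let $\epsilon\downarrow0$, and then exhaust the jumps. We get

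$$\Sigma^2F'(s)\geqslant\frac1{12s}\sum_yf(y)\Delta(y)^3\geqslant\frac1{12s}\sum_IB(I).$$

For the last inequality, note that $I=(a,b)$ contributes $\bar\rho_I-a$ to the jump at $a$ and $b-\bar\rho_I$ to the jump at $b$, and that contributions at a shared endpoint add. Lemma A.1(i) now gives (21).

*Sufficiency.* For a number $s_0>0$ to be chosen, put

$$s(m):=s_0+\int_0^m\frac{dn}{\Sigma^2\eta(n)} .$$

Define a distribution function by $F=0$ below $s_0$, $F(s_0)=\eta(0+)$, and $F(s(m))=\eta(m)$. Then $\Sigma^2\int_0^{s(m)}F=m$. By (7) and (9), it suffices to find a claim with threshold measure $\nu:=\Sigma^2dF$.

By (13), $F'\geqslant c\Sigma^2\Gamma(F)$ a.e. Where $0<F<1$, the increasing function $\int_{1/2}^{F(s)}dr/\Gamma(r)$ therefore has derivative at least $c\Sigma^2$ a.e. Hence the quantile function $F^{-1}$ satisfies

$$F^{-1}(r_2)-F^{-1}(r_1)\leqslant\frac1{c\Sigma^2}\int_{r_1}^{r_2}\frac{dr}{\Gamma(r)},\qquad0<r_1<r_2<1.\tag{22}$$

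Parametrize $x\in(0,\infty)$ by $x=\mathbf P(\rho>b)/\mathbf P(\rho\leqslant b)$, which decreases in $b$. At the corresponding $t$ we have $z(t)=1-b$. Write $d(b):=b-\bar\rho_{(0,b)}$ and set

$$g:=\mathbf E[(b-\rho)^+]=\mathbf P(\rho\leqslant b)\,d(b),\qquad r(b):=1-\Sigma^{-2}V((0,b)).$$

Differentiation in $b$ gives

$$\frac{dg}{db}=\frac g{d(b)}=\frac1{1+x},\qquad g^2\Big|\frac{dx}{db}\Big|=d(b)^2f(b)=-\Sigma^2r'(b).\tag{23}$$

Thus $g\in\mathcal D$, and $r$ is uniformly distributed under $\Sigma^{-2}g^2dx$. By (11) and (23), $d(\mathsf Sg)=-db=dz$. Both functions have mean zero, so $\mathsf Sg=z$.

Let $\tau:=F^{-1}(r(b))$. It is bounded, at least $s_0$, and increasing in $x$, and it maps $g^2dx$ to $\nu$. By (22) it is locally Lipschitz in $b$. By (22), (23), and Lemma A.1(ii),

$$\Big|\frac{d\tau}{db}\Big|\leqslant\frac{B((0,b))}{c\Sigma^4\,\Gamma(r(b))\,d(b)}\leqslant\frac{C_1}{d(b)}\quad\text{a.e.},$$

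where $C_1$ does not depend on $s_0$. Take $s_0\geqslant C_1$. Then

$$\frac{d(\tau g)}{db}\geqslant\frac g{d(b)}(\tau-C_1)\geqslant0,$$

so $h:=\tau g$ belongs to $\mathcal D$. By Lemma 4.1, the claim with quantile $\mathsf Sh$ has threshold measure $\nu$. ∎

### Proof of Corollary 6.3

Let $F$ be the uniform distribution function on $[s_0,s_0+1]$, and let $\nu=\Sigma^2dF$. Then $F'\geqslant\Gamma(F)$ a.e. For large $s_0$, the preceding construction gives a claim with threshold measure $\nu$ and variance $\|\tau g\|^2=\int u^2\,\nu(du)$. For $s_0<s<s_0+1$, the function $(s-\tau)^+g$ is strictly decreasing near $x=0$. By (11), $X_s$ is not constant on any set $\{\rho>a\}$.

For the second claim, we use the reflection $\tilde w(t):=-w(1-t)$. It is an isometry that preserves $\mathcal K$, so it commutes with $\Pi$. The proof of Lemma 4.1 applies equally to the pair $(\tilde z,\tilde q)$, which has the same $m_s$ as $(z,q)$.

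Put $x=\mathbf P(\rho\leqslant a)/\mathbf P(\rho>a)$, $I=(a,\infty)$, and

$$g_2:=\mathbf E[(\rho-a)^+],\qquad\tau_2:=s_0+1-\Sigma^{-2}V(I).$$

As in (23), $\mathsf Sg_2=\tilde z$, and $\tau_2$ is increasing in $x$ and maps $g_2^2dx$ to $\nu$. Moreover,

$$\frac{d(\tau_2g_2)}{da}=\frac{g_2}{\bar\rho_I-a}\big(\Sigma^{-2}B(I)-\tau_2\big).$$

By Lemma A.1(iii), this is nonpositive for all $a$ once $s_0$ is large. Hence $\tilde q:=\mathsf S(\tau_2g_2)$ defines a claim with the same threshold measure and the same variance as the first. By (7), the two frontiers coincide.

For $s_0<s<s_0+1$, the function $(s-\tau_2)^+g_2$ vanishes for large $a$. So the efficient payoff of the second claim is constant on a set $\{\rho>a\}$. Efficient payoffs are unique and depend only on the centered law of the claim, so the two centered laws differ. ∎
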